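\documentclass[12pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newcommand{\E}{\mathrm{E}}
\newcommand{\yobs}{y_{\mathrm{obs}}}
\newcommand{\tr}{\mathrm{trace}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\est}{\hat{\theta}_h}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}

\title{Posterior Means as Summary Statistics for Approximate Bayesian Computation: A Short Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\bf Abstract}\end{center}

Approximate Bayesian computation (ABC) compares simulated and observed data through a summary statistic. Fearnhead and Prangle showed that if this statistic is the posterior mean, then ABC attains the smallest possible quadratic loss as its bandwidth tends to zero. We prove this from the definition of conditional expectation and one use of Jensen's inequality, with exponent equal to the number of parameters. The argument treats standard and noisy ABC together, allows kernels of unbounded support, and avoids showing that the ABC posterior converges. The tail condition that it places on the kernel is necessary in one dimension. The second-order expansion of the loss of noisy ABC also follows in a few lines.

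\section{Introduction}

\subsection{Background}

When a model can be simulated but its likelihood cannot be evaluated, ABC keeps those parameter values whose simulated data resemble the observations. Resemblance is judged through a summary statistic, a kernel and a bandwidth $h$. Theorem 3 of \citet{FP} says which statistic to use: with the posterior mean, nothing is lost under quadratic loss as $h\to0$. This is the justification for learning summaries by regression.

Their proof identifies the limit of the ABC posterior with the posterior given the summary, and then computes the mean of the latter. It is thus a statement about $h=0$ \citep[see][]{Prangle}. Passage to the limit is a separate matter. It can be handled by general results on kernel averages \citep{GKP,BVW}, which rest on differentiation theorems for measures.

The closest work to ours, and the simplest proof of the limit that we know, is Theorem 1 of \citet{JWZW}. They treat standard ABC with a kernel that is uniform on a ball. We owe to them the idea of writing the ABC mean as an average of accepted summaries and applying Jensen's inequality.

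\subsection{ABC Estimates and Acceptance Probabilities}

Let $(\theta,Y)$ be drawn from a proper prior on $\mathbb{R}^p$ and the model, and let $\yobs$ be the observed data. Write
\[
S=\E(\theta|Y),\qquad s=\E(\theta|\yobs),\qquad \Sigma=\mathrm{Var}(\theta|\yobs).
\]
A kernel is a probability density $K\le1$ on $\mathbb{R}^p$. ABC accepts a simulation with probability
\[
W=K(Z-x),\qquad\text{where } Z=(S-s)/h.
\]
Standard ABC has $x=0$. Noisy ABC draws $x$ once from $K$, and we hold this draw fixed as $h$ varies. The average acceptance probability and the ABC posterior mean are
\[
\alpha_h=\E(W),\qquad \est=\E(\theta W)/\alpha_h .
\]
At $h=0$ the ABC posterior is defined as the law of $\theta$ given $S=s$. We assume that $\Sigma$ is finite and that the means under discussion exist. For $\est$ this says that $\alpha_h>0$ and $\E(|\theta|W)<\infty$, the latter being automatic if the prior has a mean.

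Kernels of bounded support will need no further assumptions. For other kernels we use
\begin{gather}
|z|^pK(z)\to0\quad\text{as }|z|\to\infty, \label{eq:tail}\\
\liminf_{h\to0}\,h^{-p}\alpha_h>0. \label{eq:acc}
\end{gather}
Normal, Laplace and Student kernels, including the Cauchy, all satisfy (\ref{eq:tail}). Condition (\ref{eq:acc}) places essentially no restriction on the model.

\begin{lem}\label{lem:acc}
Condition (\ref{eq:acc}) holds
\begin{itemize}
\item[(i)] for every $K$ and $x$, if $S$ has a density bounded away from zero near $s$;
\item[(ii)] in every model, for almost every $\yobs$, if $K$ is bounded away from zero near $-x$.
\end{itemize}
\end{lem}
{\bf Proof:} See the Appendix.

\medskip
Here `almost every' refers to the marginal law of $Y$, and the exceptional set does not depend on $K$ or $x$. For noisy ABC, the requirement in (ii) is met with probability one if $K$ is symmetric and continuous almost everywhere.

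\subsection{Approach and Outline}

The ABC mean is a ratio whose denominator is at least of order $h^p$. Raising the error to the power $p$ before applying Jensen's inequality produces a factor $h^p$ that cancels this denominator. What remains is the expectation of a bounded quantity that tends to zero.

Section \ref{S:acc} gives this argument, compares it with earlier ones, and draws some consequences for noisy ABC. Section \ref{S:ex} contains two examples, the second showing why (\ref{eq:tail}) is needed. We close with a brief discussion.

\section{Accuracy of ABC}\label{S:acc}

\subsection{Optimality of the Posterior Mean}

Fix a positive-definite $p\times p$ matrix $A$. The expected quadratic loss of an estimate $a$ is
\[
R(a)=\E\{(\theta-a)^TA(\theta-a)\,|\,\yobs\}.
\]
The following is Theorem 3 of \citet{FP}. Part (ii)(a) reads the limit as their proof does, and part (ii)(b) reads it as a limit through positive bandwidths.

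\begin{theorem}\label{thm:main}
\mbox{}
\begin{itemize}
\item[(i)] The unique minimiser of $R$ is $s$, and $R(s)=\tr(A\Sigma)$.
\item[(ii)] ABC with summary statistic $S$ attains this minimum in both of the following senses.
\begin{itemize}
\item[(a)] At $h=0$ the ABC posterior mean is $s$, for almost every $\yobs$.
\item[(b)] If $K$ has bounded support, or if (\ref{eq:tail}) and (\ref{eq:acc}) hold, then $\est\to s$ and $R(\est)\to\tr(A\Sigma)$ as $h\to0$.
\end{itemize}
\end{itemize}
\end{theorem}
{\bf Proof:} Expanding the loss about $s$ gives the usual decomposition
\begin{equation}\label{eq:loss}
R(a)=\tr(A\Sigma)+(a-s)^TA(a-s).
\end{equation}
This proves (i), and reduces (b) to showing that $\est\to s$.

By the definition of $S$, we have $\E\{\theta g(Y)\}=\E\{Sg(Y)\}$ whenever $\theta g(Y)$ is integrable. Taking $g(Y)$ to be the indicator of an event determined by $S$ gives (a). Taking $g(Y)=W$ gives $\est=\E(SW)/\alpha_h$. Hence, by Jensen's inequality,
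\begin{equation}\label{eq:key}
|\est-s|^p\;\le\;\frac{\E(|S-s|^p\,W)}{\alpha_h}\;=\;\frac{h^p}{\alpha_h}\,\E\{|Z|^pK(Z-x)\}.
\end{equation}
If $K(z)=0$ for $|z|>\rho$, the right-hand side is at most $h^p(\rho+|x|)^p$. In the other case $h^p/\alpha_h$ stays bounded by (\ref{eq:acc}). The function $|z|^pK(z-x)$ vanishes at $0$, and by (\ref{eq:tail}) it is bounded and vanishes at infinity. As $h\to0$, the variable $Z=(S-s)/h$ either stays at $0$ or tends to infinity. So the last expectation tends to $0$ by bounded convergence. \hfill$\Box$

\medskip
Decomposition (\ref{eq:loss}) applies to any distribution of finite variance. Applied to the ABC posterior, it shows that $\est$ is the estimate that minimises the ABC expected loss.

\subsection{Comparison with Earlier Proofs}

The proofs of (i) and (ii)(a) are the standard ones, so the comparison concerns (ii)(b). \citet{JWZW} take three steps. They prove that $\E(\theta|S)=S$ by the tower property, integrate this over the acceptance event, and apply Jensen's inequality to the norm. The first step can be dropped, since $W$ is already a function of $Y$. In particular, our proof of (b) does not use (a). For the uniform kernel this one step is the whole saving.

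The larger saving is for kernels of unbounded support, which \citet{FP} allow and use. Accepted summaries can then lie far from $s$, and the bound of \citet{JWZW} is not available. The established route is to combine (a) with an almost-everywhere convergence theorem for kernel averages. \citet{GKP} prove such a theorem for arbitrary integrable regression functions, under a radial condition of the type (\ref{eq:tail}), and for their kernels the conclusion of (b) for standard ABC can be deduced from it. Inequality (\ref{eq:key}) replaces that theorem. It needs no differentiation of measures, and no separate estimates for nearby and distant summaries. Its only input is the elementary lower bound in Lemma \ref{lem:acc}.

\subsection{Averaging over the Noise}

For noisy ABC one may also average the loss over $x$. Write $\bar R_h=\int R(\est)K(x)\dd x$. If $K(z)=0$ for $|z|>\rho$, then (\ref{eq:key}) gives $|\est-s|\le2\rho h$. Thus $\bar R_h=\tr(A\Sigma)+O(h^2)$ with no regularity condition on the model. The coefficient of $h^2$ is given by Theorem 4 of \citet{FP}. We use their change of variable, but take the limit directly instead of bounding remainders.

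\begin{theorem}
Let $K$ have bounded support and mean zero, and let $S$ have a density $f$ that is continuous and positive at $s$. Then
\[
\bar R_h=\tr(A\Sigma)+h^2\int x^TAx\,K(x)\dd x+o(h^2).
\]
\end{theorem}
{\bf Proof:} We have $\est=\E(SW)/\alpha_h$, and $f(s+hz)\to f(s)>0$ uniformly for bounded $z$. Therefore
\[
\frac{\est-s}{h}=\frac{\int zK(z-x)f(s+hz)\dd z}{\int K(z-x)f(s+hz)\dd z}\;\longrightarrow\;\int zK(z-x)\dd z=x .
\]
The left-hand side has norm at most $2\rho$. Substitute into (\ref{eq:loss}) and integrate over $x$, using bounded convergence. \hfill$\Box$

\medskip
The averaged loss also converges for kernels such as the normal. Suppose that the prior has a mean, that $K$ is a non-increasing function of $|z|$ with finite second moment, and that Theorem \ref{thm:main}(ii)(b) applies for almost every draw $x$. Then $W$ is a non-increasing function of $D=|S-s-hx|$, so $\E(DW)\le\E(D)\E(W)$ by Chebyshev's covariance inequality. It follows that
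\[
|\est-s|\le h|x|+\E(D)\le 2h|x|+\E|S-s|,
\]
and dominated convergence gives $\bar R_h\to\tr(A\Sigma)$.

\section{Examples}\label{S:ex}

Both examples concern standard ABC. Neither is needed for the proofs above.

\subsection{The Normal Kernel}

Other convex functions in (\ref{eq:key}) give bounds at a fixed bandwidth. For the normal kernel, choose the units of $h$ so that $W=\exp(-|Z|^2/2)$. Jensen's inequality for $\exp(|z|^2/2)$ gives $\exp\{|\est-s|^2/(2h^2)\}\le1/\alpha_h$, that is
\[
|\est-s|\le h\sqrt{2\log(1/\alpha_h)}.
\]
This calculation is known in empirical Bayes theory, where it bounds the score of a normal mixture \citep{JZ}. Here it shows that if $1\%$ of prior simulations are accepted, then the ABC mean is within $3.04h$ of the true posterior mean, whatever the model.

\subsection{Kernels with Irregular Tails}

Let $Y$ be uniform on $(-1,1)$, and let $\theta$ given $Y$ be normal with mean $\max(Y,0)$ and variance $1$. For $\yobs=s\in(0,1)$ and any kernel,
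\[
\est=\frac{h^{-1}\int_0^1uK\{(u-s)/h\}\dd u}{h^{-1}K(-s/h)+h^{-1}\int_0^1K\{(u-s)/h\}\dd u}.
\]
Put $u=s+hz$. By dominated convergence the numerator tends to $s$, and the second term of the denominator tends to $1$. So (\ref{eq:acc}) holds, and $\est\to s$ if and only if $h^{-1}K(-s/h)\to0$. This is (\ref{eq:tail}) for the left tail, and replacing $\theta$ by $-\theta$ tests the right tail. Hence, when $p=1$, any kernel that violates (\ref{eq:tail}) fails in one of these two models, on a set of data of probability $1/2$.

One such kernel is the indicator of the union of $[-1/4,1/4]$ and the intervals $\pm[n,n+2^{-n-2}]$, $n\ge1$. For this kernel $\est\to0$ along $h=s/n$.

A weaker limit holds for every kernel if $S$ has a density $f$ and the prior has a mean. For integrable $\phi$, continuity of translation in $L^1$ gives
\[
\Big\|\int K(z)\phi(\cdot+hz)\dd z-\phi\Big\|_1\le\int K(z)\,\|\phi(\cdot+hz)-\phi\|_1\dd z\to0 .
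\]
Take $\phi(u)=f(u)$ and $\phi(u)=uf(u)$. Then, as functions of $s$, the quantities $h^{-p}\alpha_h$ and $h^{-p}\E(SW)$ converge in $L^1$ to $f(s)$ and $sf(s)$. So $\est-s\to0$ in probability when $\yobs$ is drawn from the law of $Y$. Replacing $K$ by $K(\cdot-x)$ gives the same for noisy ABC.

\section{Discussion}

With the posterior mean as summary, the accepted parameters and the accepted summaries have the same mean at every bandwidth. Optimality therefore needs only that the accepted summaries concentrate at the observed one, and (\ref{eq:key}) shows this directly. The statement at $h=0$ holds for every kernel. The pointwise limit does not, and in one dimension our tail condition is exactly the one required.

These results concern the exact posterior mean. They do not account for the error in estimating it by regression, or for Monte Carlo error.

\section*{Appendix: Proof of Lemma \ref{lem:acc}}

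(i) If the density is at least $c>0$ within distance $r$ of $s$, then
\[
h^{-p}\alpha_h\ge c\int_{|z|<r/h}K(z-x)\dd z\to c.
\]

(ii) The small-ball bound behind this part is known \citep{Devroye}. We prove it by the usual argument with maximal dyadic cubes. Let $\mu$ be the law of $S$. Fix $\epsilon>0$ and a half-open unit cube $C$ of the integer lattice. Call a half-open dyadic cube $Q\subseteq C$ light if $\mu(Q)<\epsilon\,\mathrm{vol}(Q)$. The maximal light cubes are disjoint and cover all the light ones, so the union of the light cubes has $\mu$-measure at most $\epsilon$.

Now $\epsilon$ is arbitrary and there are countably many $C$. So for $\mu$-almost every $s$ there is an $\epsilon>0$ such that $\mu(Q)\ge\epsilon\,\mathrm{vol}(Q)$ for every dyadic cube $Q\ni s$ of side at most $1$.

Suppose that $K\ge c>0$ within distance $r$ of $-x$. For small $h$, choose such a cube $Q$ with diameter in $[rh/2,rh)$. Then $W\ge c$ whenever $S\in Q$, and so
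\[
\alpha_h\ge c\,\mu(Q)\ge c\,\epsilon\,\{r/(2\sqrt p)\}^p\,h^p. \tag*{$\Box$}
\]

\begin{thebibliography}{9}

\bibitem[Barber et~al.(2015)]{BVW}
Barber, S., Voss, J. and Webster, M. (2015). The rate of convergence for approximate Bayesian computation. \emph{Electronic Journal of Statistics} {\bf 9}, 80--105.

\bibitem[Devroye(1981)]{Devroye}
Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. \emph{Annals of Statistics} {\bf 9}, 1310--1319.

\bibitem[Fearnhead and Prangle(2012)]{FP}
Fearnhead, P. and Prangle, D. (2012). Constructing summary statistics for approximate Bayesian computation: semi-automatic approximate Bayesian computation. \emph{Journal of the Royal Statistical Society, Series B} {\bf 74}, 419--474. arXiv:1004.1112.

\bibitem[Greblicki et~al.(1984)]{GKP}
Greblicki, W., Krzy\.zak, A. and Pawlak, M. (1984). Distribution-free pointwise consistency of kernel regression estimate. \emph{Annals of Statistics} {\bf 12}, 1570--1575.

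\bibitem[Jiang et~al.(2017)]{JWZW}
Jiang, B., Wu, T.-Y., Zheng, C. and Wong, W.~H. (2017). Learning summary statistic for approximate Bayesian computation via deep neural network. \emph{Statistica Sinica} {\bf 27}, 1595--1618. arXiv:1510.02175.

\bibitem[Jiang and Zhang(2009)]{JZ}
Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Annals of Statistics} {\bf 37}, 1647--1684.

\bibitem[Prangle(2015)]{Prangle}
Prangle, D. (2015). Summary statistics in approximate Bayesian computation. arXiv:1512.05633.

\end{thebibliography}

\end{document}
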